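\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\EX}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Universal Finite-Blocklength Law\\ for Very Noisy Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a discrete memoryless channel of capacity $C$ whose
transition probabilities have relative deviation at most
$\eta\le1/2$ from a fixed output distribution. We approximate its
optimal average error probability, without feedback, at every
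blocklength $n$ and code size $M$. There are three results.
(1)~For every $\lambda\ge1$, and up to an additive $e^{-\lambda}$,
the optimum lies between the error probabilities of $M$ simplex
signals and $M$ orthogonal signals in Gaussian noise, at amplitudes
$\sqrt{2nC}\pm O(\eta\sqrt\lambda)$. The constant is absolute, so it
does not depend on the alphabets. The order $\eta\sqrt\lambda$ is
optimal for small $\eta$ and $\lambda\ge3\log(1/\eta)$.
(2)~For binary inputs and even $M$, the simplex value is attained to
the same accuracy. (3)~In that case the chi-squared information
determines the minimum blocklength up to relative error
$O(\eta\sqrt{\log(1/\eta)})$, uniformly in $M$ and in the error
probability $\varepsilon\le1/4$. In general a term $O(1/M)$ is added.
The converse combines a dimension-free Gaussian replacement theorem
for codes with Mulgund's recent weak simplex theorem and the product
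inequality behind it.
\end{abstract}

\section{Introduction}
\label{sec:intro}

For a fixed discrete memoryless channel (DMC) with capacity $C$ and
dispersion $V>0$, the largest code of length $n$ and error
probability $\varepsilon$ obeys~\cite{Strassen,PPV10}
\begin{equation}
 \log M^*(n,\varepsilon)=nC-\sqrt{nV}\,Q^{-1}(\varepsilon)+O(\log n).
 \label{eq:normal}
\end{equation}
Tavakoli, Nguyen, and Bose~\cite{TNB} studied channels whose rows are
within relative distance $\eta$ of the output marginal. They showed
that the chi-squared information approximates both the dispersion and
twice the mutual information, and they obtained an achievable rate by
inserting these approximations into~\eqref{eq:normal}. Here we
approximate the optimal error probability itself, on the same class
of channels.

\subsection{Motivation}

Such a channel has $C=O(\eta^2)$, so even a few bits need a long
block. The $\log n$ remainder in~\eqref{eq:normal} can then exceed the
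main term $nC$. Error exponents do not help, because they also fix
the channel before $n$ grows. We ask whether a single number
describes the best possible code on a very noisy channel,
simultaneously for short and long messages and for large and small
error probabilities.

\subsection{Main Contributions}

Let $P^*(n,M)$ be the optimal average probability of correct
decoding. Let $Z$ be standard normal with distribution function
$\Phi=1-Q$, and put
\[
 p_M(x)\triangleq\EX\,\Phi(x+Z)^{M-1},\qquad
 \rho_M\triangleq\sqrt{M/(M-1)} .
\]
In unit-variance Gaussian noise, $M$ orthogonal signals of norm $x$
are decoded correctly with probability $p_M(x)$. For a regular simplex
the probability is $p_M(\rho_Mx)$. Throughout, $a\triangleq\sqrt{2nC}$,
$0<\eta\le1/2$, and $K$ denotes an absolute constant.

\textbf{(C1) Universal law.}
For all $n\ge1$, $M\ge2$ and $\lambda\ge1$,
\begin{align*}
 P^*(n,M)&\ge p_M\big(a-K\eta\sqrt\lambda\big)-e^{-\lambda},\\
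 P^*(n,M)&\le p_M\big(\rho_M(a+K\eta\sqrt\lambda)\big)+e^{-\lambda}.
\end{align*}
Since $\lambda$ is free, the bounds remain informative at exponentially
small error probabilities. The shift $\eta\sqrt\lambda$ has optimal
order when $\eta$ is small and $\lambda\ge3\log(1/\eta)$.

\textbf{(C2) Both ends are attained.}
For binary inputs and even $M$, the lower bound holds with the factor
$\rho_M$. For certain large-alphabet channels, the upper bound holds
without it.

\textbf{(C3) Minimum blocklength.}
Define $a_M(\varepsilon)$ by $p_M(a_M(\varepsilon))=1-\varepsilon$, and
let $\chi_*^2$ be the largest chi-squared information of the channel.
For binary inputs, even $M$ and $\varepsilon\le1/4$, the shortest code
has length
\[
 n^*(M,\varepsilon)=\frac{M-1}{M}\,\frac{a_M(\varepsilon)^2}{\chi_*^2}
 \Big(1+O\big(\eta\sqrt{\log(1/\eta)}\big)\Big).
\]
For general inputs and general $M$, the relative error has an
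additional term $O(1/M)$.

\subsection{Relation to Prior Work}

Very noisy channels go back to Reiffen~\cite{Reiffen}.
Gallager~\cite{Gallager} showed that their limiting reliability
function is that of orthogonal signals. For fixed $M$ and bounded
$nC$, a Gaussian limit is an instance of local asymptotic
normality~\cite{LeCam}. Fereydounian et al.~\cite{Fereydounian} gave
low-capacity bounds for the binary erasure and binary symmetric
channels. For a fixed regular channel and $n\to\infty$,
Moulin~\cite{Moulin} narrowed the remainder in~\eqref{eq:normal} to an
interval of constant width. None of these results gives matching
bounds uniformly in $n$, $M$ and the channel.

The Gaussian model was studied in~\cite{PPV11}. The meta-converse
there bounds the success probability by $\Phi(a-Q^{-1}(1/M))$, which is
not tight for $M\ge3$. Mulgund~\cite{Mulgund} proved that the simplex
is optimal, using a product inequality of Milman, Nakamura, and
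Tsuji~\cite{MNT}. We use both results, and Lemma~\ref{lem:void} adapts
Mulgund's tilting argument to unequal thresholds.

The main new tool is Theorem~\ref{thm:replace}. Its proof draws on
Slepian's interpolation~\cite{Slepian}, and on the smooth maxima,
randomised Lindeberg replacement and empirical covariances of
high-dimensional central limit theory~\cite{DengZhang,CCKK}. The
bounds in~\cite{DengZhang,CCKK} grow with the dimension, whereas ours
do not depend on $M$. Lemma~\ref{lem:embed} is an application of
Skorokhod embedding~\cite{Skorokhod}; a related limit theorem for
binary experiments appears in~\cite{DRS}.

\subsection{Paper Organisation}

Section~\ref{sec:setup} collects definitions and quoted results.
Section~\ref{sec:tools} develops the Gaussian comparisons.
Section~\ref{sec:main} proves the bounds in (C1) and (C2).
Section~\ref{sec:design} derives (C3) and the optimality of the shift.

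\section{Setup and Notation}
\label{sec:setup}

Logarithms are natural. A channel is a finite stochastic matrix
$T=[t_{xy}]$ with no zero column and with $C>0$. Constants in
$O(\cdot)$ are absolute unless stated otherwise, and $K$ may change
between statements. We fix $\lambda\ge1$ and write
\[
 \kappa\triangleq\eta\sqrt\lambda .
\]
Products of vectors in $\R^M$ are taken entrywise.

\begin{definition}[Very noisy class]
For $0<\eta\le1/2$, the class $\cT(\eta)$ consists of the channels for
which some distribution $s^\circ$ satisfies
$|t_{xy}-s^\circ_y|\le\eta s^\circ_y$ for all $x,y$.
\end{definition}

In~\cite{TNB}, $s^\circ$ is the output marginal of a given input
distribution, so that class is contained in ours.

\begin{definition}[Column statistics~\cite{TNB}]
For an input distribution $\bpi$, let $s_y=\sum_x\pi_xt_{xy}$,
$\delta_{xy}=t_{xy}/s_y-1$, and
\begin{align*}
 \mu_y&=\textstyle\sum_x\pi_x(1+\delta_{xy})\log(1+\delta_{xy}),\\
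 \chi^2(\bpi)&=\textstyle\sum_{x,y}\pi_xs_y\delta_{xy}^2 .
\end{align*}
The mutual information is $I(\bpi)=\sum_ys_y\mu_y$. We put
$\chi_*^2=\max_{\bpi}\chi^2(\bpi)$.
\end{definition}

\begin{definition}[Admissible deviations]
A number $\delta$ is \emph{admissible} if $|\log(1+\delta)|\le3\eta$.
A random variable or vector is admissible if it has finite support,
mean zero, and admissible entries.
\end{definition}

If $T\in\cT(\eta)$, every $\delta_{xy}$ is admissible for every $\bpi$,
because $\log\frac{1+\eta}{1-\eta}\le3\eta$.

\begin{definition}[Gaussian likelihood ratios]
For $b\ge0$ let $\xi_b=e^{bZ-b^2/2}$, and let $\bxi_b$ be a vector of
$M$ independent copies. These variables are always independent of the
factors that multiply them. For a centred Gaussian vector $G$, let
$\cE(G)_i=\exp(G_i-\frac12\Var G_i)$.
\end{definition}

\begin{definition}[Approximate convex order]
For positive random variables of mean one, $\zeta\preceq_\alpha\zeta'$
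means that $\EX(\zeta-t)_+\le\EX(\zeta'-t)_++\alpha$ for all $t\ge0$.
\end{definition}

\subsection{Elementary Identities and Quoted Results}

Since $(1+\delta)\log(1+\delta)-\delta
=\delta^2\int_0^1\frac{1-r}{1+r\delta}\,dr$, an admissible $\delta$
satisfies
\begin{equation}
 e^{-3\eta}\delta^2\le2\big[(1+\delta)\log(1+\delta)-\delta\big]
 \le e^{3\eta}\delta^2 .
 \label{eq:curv}
\end{equation}
Hence $0\le\mu_y=O(\eta^2)$, $C=O(\eta^2)$, and
$\chi_*^2=2Ce^{O(\eta)}$. Admissibility also gives $C\le3\eta$.

Let the $i$th codeword be $(x_{ik})_{k\le n}$, and let $Y_1,\dots,Y_n$
be independent with law $s$. Maximum-likelihood decoding succeeds with
probability
\begin{equation}
 \frac1M\EX\|\Lambda\|_\infty,\qquad
 \Lambda_i=\prod_{k=1}^n(1+\delta_{x_{ik}Y_k}).
 \label{eq:success}
\end{equation}
This identity holds for any positive reference law $s$, which may also
vary with $k$. In the same way,
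$\frac1M\EX\|\bxi_b\|_\infty=p_M(b)$.

\begin{lemma}[Order properties]
\label{lem:order}
Suppose $\zeta\preceq_\alpha\zeta'$.
(a)~The relation persists when both sides are multiplied by an
independent positive variable of mean one.
(b)~For vectors $\bm\zeta,\bm\zeta'$ of $M$ independent copies and
every $\ell\in\R_+^M$,
\[
 \EX\|\ell\bm\zeta\|_\infty\le\EX\|\ell\bm\zeta'\|_\infty
 +\alpha\|\ell\|_1 .
\]
Also, $\xi_b\preceq_0\xi_{b'}$ whenever $b\le b'$.
\end{lemma}

\begin{proof}
For (a), use $(w\zeta-t)_+=w(\zeta-t/w)_+$. For (b), replace one entry
at a time, using
$\max(\ell_i\zeta_i,R)=R+\ell_i(\zeta_i-R/\ell_i)_+$. The last claim is
Jensen's inequality.
\end{proof}

\begin{lemma}[Orthogonal signals]
\label{lem:pM}
The function $p_M$ is increasing and $1$-Lipschitz on $\R$, with
$p_M(0)=1/M$. For $x\ge0$,
\begin{equation}
 p_M(\rho_Mx)-p_M(x)\le\min\{x/M,\;Me^{-x^2/4}\}.
 \label{eq:gap}
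\end{equation}
For $x\in\R$ and $h\ge0$,
\begin{equation}
 \Phi^{-1}(p_M(x+h))\ge\Phi^{-1}(p_M(x))+h/\sqrt2 .
 \label{eq:iso}
\end{equation}
\end{lemma}

\begin{proof}
For independent standard normal $Z_i$, $p_M$ is the distribution
function of $\max_{2\le i\le M}Z_i-Z_1$. This variable has density at
most $1$, and its upper tail is at most $Me^{-x^2/4}$ by the union
bound. Together with $\rho_M-1\le1/M$, this gives~\eqref{eq:gap}. The
variable is a $\sqrt2$-Lipschitz function of $(Z_i)$, so Gaussian
isoperimetry~\cite{Borell} gives~\eqref{eq:iso}.
\end{proof}

\begin{proposition}[Weak simplex theorem~{\cite[Cor.~2.8]{Mulgund}}]
\label{prop:simplex}
If $G\in\R^M$ is centred Gaussian with $\Var G_i\le b^2$ for all $i$,
then $\frac1M\EX\|\cE(G)\|_\infty\le p_M(\rho_Mb)$. Equality holds when
all variances are $b^2$ and all covariances are $-b^2/(M-1)$.
\end{proposition}

\begin{proposition}[Product inequality~\cite{MNT}, {\cite[Lemma~4.1]{Mulgund}}]
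\label{prop:product}
Let $X\in\R^M$ be centred Gaussian with unit variances and possibly
singular covariance. Let $g_i:\R\to[0,\infty)$ be bounded and
log-concave, with $\EX g_i(Z)>0$ and $\EX[Zg_i(Z)]=0$. Then
$\EX\prod_ig_i(X_i)\ge\prod_i\EX g_i(Z)$.
\end{proposition}

\section{Embedding, Smoothing, and Gaussian Replacement}
\label{sec:tools}

\subsection{Embedding Lemma}

A single likelihood ratio can be compared with a Gaussian one at every
blocklength. It is essential to match relative entropies here, rather
than second moments.

\begin{lemma}[One likelihood ratio]
\label{lem:embed}
Let $\delta_1,\dots,\delta_n$ be independent admissible random
variables. Put $\zeta=\prod_k(1+\delta_k)$ and
$b^2=2\sum_k\EX(1+\delta_k)\log(1+\delta_k)$. Then
\[
 \xi_{(b-K\kappa)_+}\preceq_{e^{-\lambda}}\zeta
 \preceq_{e^{-\lambda}}\xi_{b+K\kappa}.
\]
\end{lemma}

\begin{proof}
\textbf{Step~1 (Embedding).}
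Tilt the law of $\delta_k$ by the density $1+\delta_k$. Under the tilted
law, $1/(1+\delta_k)$ has mean one, so its distribution is a mixture of
mean-one laws on at most two points.

Let $X_v=B_v+v/2$ for a Brownian motion $B$, so that $e^{-X_v}$ is a
martingale. In stage $k$, draw one of these two-point laws
independently. Run $X$ until $e^{-X}$, divided by its value at the
start of the stage, hits one of the points. The stages are
independent, and the $k$th increment of $X$ has the tilted law of
$\log(1+\delta_k)$. Let $\tau_k$ be the duration of stage $k$ and
$\tau=\sum_k\tau_k$. Wald's identity gives $\EX\tau=b^2$.

\textbf{Step~2 (Concentration).}
During a stage, $X$ stays in an interval of length at most $6\eta$. The
mean exit time from such an interval is at most $c\eta^2$ from any
starting point, with $c$ absolute. By the Markov property,
$\EX(\tau_k-v)_+\le c\eta^2\,\PR(\tau_k>v)$. Integrating against
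$j(j-1)v^{j-2}$ gives $\EX\tau_k^j\le jc\eta^2\,\EX\tau_k^{j-1}$ for
$j\ge2$. Hence
\[
 \EX\tau_k^j\le j!\,(c\eta^2)^{j-1}\EX\tau_k .
\]
By Bernstein's inequality, $|\tau-b^2|=O(\kappa b+\kappa^2)$ with
probability at least $1-e^{-\lambda}$. On this event
$|\sqrt\tau-b|=O(\kappa)$.

\textbf{Step~3 (Optional stopping).}
The process $g_v=(1-te^{-X_v})_+$ is a submartingale with values in
$[0,1]$. Undoing the tilt gives $\EX g_\tau=\EX(\zeta-t)_+$ and
$\EX g_v=\EX(\xi_{\sqrt v}-t)_+$. For finite stopping times
$\sigma,\sigma'$,
\[
 \EX g_\sigma\le\EX g_{\sigma\wedge\sigma'}+\PR(\sigma>\sigma')
 \le\EX g_{\sigma'}+\PR(\sigma>\sigma').
\]
Compare $\tau$ with the constant times $(b\pm K\kappa)_+^2$.
\end{proof}

\begin{corollary}[Random coding]
\label{cor:random}
Let $T\in\cT(\eta)$. Draw all code symbols independently from a
capacity-achieving $\bpi$, and let $s$ be its output law. For every
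$\ell\in\R_+^M$, the vector $\Lambda$ in~\eqref{eq:success} satisfies
\[
 \EX\|\ell\Lambda\|_\infty\ge
 \EX\|\ell\bxi_{(a-K\kappa)_+}\|_\infty-2e^{-\lambda}\|\ell\|_1 .
\]
\end{corollary}

\begin{proof}
Given $Y_1,\dots,Y_n$, the $\Lambda_i$ are independent copies of a
product as in Lemma~\ref{lem:embed}, with $b^2=2\sum_k\mu_{Y_k}$. This
sum has mean $a^2$ and independent terms in $[0,O(\eta^2)]$. By
Bernstein's inequality, $b\ge a-O(\kappa)$ with probability at least
$1-e^{-\lambda}$. On that event apply Lemmas~\ref{lem:embed}
and~\ref{lem:order}. The complement costs at most
$e^{-\lambda}\|\ell\|_1$.
\end{proof}

\subsection{Smoothing Lemma}

\begin{lemma}[Cost of a smooth maximum]
\label{lem:smooth}
For $p\ge20$, $\sigma=41\sqrt\lambda/p$ and $\ell\in\R_+^M$,
\[
 \|\ell\|_p\le\EX\|\ell\bxi_\sigma\|_\infty+e^{-\lambda}\|\ell\|_1 .
\]
\end{lemma}

\begin{proof}
Let $W$ be a unit exponential variable, $\gamma=\EX W^{-1/p}$ and
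$\zeta=W^{-1/p}/\gamma$. A minimum of independent exponentials is
exponential, so $\EX\|\ell\bm\zeta\|_\infty=\|\ell\|_p$. By
Lemma~\ref{lem:order} it suffices to prove
$\zeta\preceq_{e^{-\lambda}}\xi_\sigma$.

Write $U_\zeta(t)=\EX(\zeta-t)_+-(1-t)_+$ and $x=|\log t|$. Jensen's
inequality gives $1\le\gamma^p\le(\EX W^{-1/2})^2=\pi$. Hence
$\PR(\zeta>y)\le y^{-p}$ and $\PR(\zeta<y)\le\pi y^p$. Integrating the
first bound for $t\ge1$ and the second for $t\le1$,
\[
 U_\zeta(t)\le(4/p)\,e^{-(p-1)x}.
\]
This is at most $e^{-\lambda}$ if $px\ge2\lambda$.

Suppose $px<2\lambda$. Differentiation in $\sigma$ shows that
\[
 U_{\xi_\sigma}(t)=\sqrt{\frac{t}{2\pi}}\int_0^\sigma
 \exp\Big(-\frac{x^2}{2v^2}-\frac{v^2}{8}\Big)dv .
\]
Let $v_0=\sqrt{400+px}/p$, so that $2v_0\le\sigma$. On $[v_0,2v_0]$ we
have $x^2/(2v^2)\le px/2$ and $v^2/8\le(1+x)/2$. Therefore
\[
 U_{\xi_\sigma}(t)\ge\frac{20}{p\sqrt{2\pi e}}\,e^{-(p/2+1)x}
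 \ge U_\zeta(t).\qedhere
\]
\end{proof}

\subsection{Dimension-Free Replacement of a Code}

The next theorem compares an arbitrary code with the Gaussian code
that has the same chi-squared Gram matrix. Either one does essentially
as well as the other once it is given a small amount of extra
orthogonal signal.

\begin{theorem}[Gaussian replacement]
\label{thm:replace}
Fix $c\ge1$. Let $\delta_1,\dots,\delta_n$ be independent admissible
vectors in $\R^M$. Put $\Lambda=\prod_k(1+\delta_k)$,
$S=\sum_k\EX\delta_k\delta_k^\top$ and $G\sim\mathcal N(0,S)$. Suppose
that $S_{ii}\le b^2$ for all $i$, where $\kappa\le b\le c\sqrt\lambda$.
Then, with $\sigma^2=K\kappa b$, every $\ell\in\R_+^M$ satisfies
\begin{align}
 \EX\|\ell\Lambda\|_\infty&\le
 \EX\|\ell\,\cE(G)\bxi_\sigma\|_\infty+Ke^{-\lambda}\|\ell\|_1,
 \label{eq:up}\\
 \EX\|\ell\,\cE(G)\|_\infty&\le
 \EX\|\ell\Lambda\bxi_\sigma\|_\infty+Ke^{-\lambda}\|\ell\|_1 .
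 \label{eq:down}
\end{align}
Here and in the proof, constants depend only on $c$.
\end{theorem}

\begin{proof}
By continuity assume that all $\ell_i>0$. Put $\theta=\kappa/b\le1$ and
$p=20\sqrt{c\lambda/(\kappa b)}$. Then $p\ge20$ and
\begin{equation}
 \eta+p^2\eta^2=O(\theta),\qquad\lambda/p^2=O(\kappa b).
 \label{eq:scales}
\end{equation}
For a positive vector $z$, let $F(z)=\|z\|_p$, $q_i=z_i^p/F(z)^p$ and
$w_{ij}(z)=\frac{p-1}2F(z)q_iq_j\ge0$. Direct differentiation gives
\begin{equation}
 \sum_{i,j}z_iz_jv_iv_j\,\partial_{ij}F(z)
 =\sum_{i\ne j}w_{ij}(z)(v_i-v_j)^2 .
 \label{eq:hess}
\end{equation}

\textbf{Step~1 (One channel use).}
Let $v$ have admissible entries, and let $z_r=z(1+rv)$ for
$0\le r\le1$. Up to a constant, $\log w_{ij}(z_r)$ equals
\[
 p\log\big[(1+rv_i)(1+rv_j)\big]
 -(2-\tfrac1p)\log\sum_mz_m^p(1+rv_m)^p .
\]
Its first two derivatives in $r$ are $O(p\eta)$ and $O(p^2\eta^2)$,
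whatever the value of $M$. Hence $w_{ij}(z_r)/w_{ij}(z)=e^{O(1)}$ and
\begin{equation}
 w_{ij}(z_r)=w_{ij}(z)\big(1+rA_{ij}+O(\theta)\big),
 \label{eq:wexp}
\end{equation}
where $A_{ij}=A_{ij}(z,v)=O(1)$ is linear in $v$. By~\eqref{eq:hess},
\[
 \frac{d^2}{dr^2}F(z_r)=\sum_{i\ne j}
 \frac{w_{ij}(z_r)(v_i-v_j)^2}{(1+rv_i)^2(1+rv_j)^2}.
\]
The denominators are $e^{O(\eta)}$. By Taylor's formula, $F(z_1)-F(z)$
is a linear function of $v$ plus
\[
 \sum_{i\ne j}w_{ij}(z)(v_i-v_j)^2
 \big(\tfrac12+\tfrac16A_{ij}+O(\theta)\big).
\]

Now take $v=\delta_k$. Write $z^+=z(1+\delta_k)$,
$d^k_{ij}=(\delta_{ki}-\delta_{kj})^2$ and $D^k_{ij}=\EX d^k_{ij}$.
Since $\EX A_{ij}=0$, \eqref{eq:wexp} gives
\begin{equation}
 \EX w_{ij}(z^+)=w_{ij}(z)\,e^{O(\theta)}
 \label{eq:w0}
\end{equation}
and
\begin{multline}
 \EX\big[w_{ij}(z^+)(d^k_{ij}-D^k_{ij})\big]\\
 =w_{ij}(z)\big(\EX[A_{ij}d^k_{ij}]+O(\theta)D^k_{ij}\big).
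 \label{eq:w1}
\end{multline}
We use~\eqref{eq:w1} to eliminate the third-order term
$\EX[A_{ij}d_{ij}^k]$:
\begin{multline}
 \EX F(z^+)-F(z)=\sum_{i\ne j}\Big\{
 \big(\tfrac12+O(\theta)\big)w_{ij}(z)D^k_{ij}\\
 +\tfrac16\EX\big[w_{ij}(z^+)(d^k_{ij}-D^k_{ij})\big]\Big\}.
 \label{eq:onestep}
\end{multline}

\textbf{Step~2 (Interpolation).}
Let $\beta(u)=K_0\kappa b/\sqrt u$, with $K_0$ large and chosen below.
Put $h(u)=\int_u^1\beta$ to prove~\eqref{eq:up}, and
$h(u)=\int_0^u\beta$ to prove~\eqref{eq:down}. Take
$B_k\sim\mathrm{Bernoulli}(u)$ and
$G_u\sim\mathcal N(0,(1-u)S+h(u)\mathrm{Id})$, independent of each
other and of the $\delta_k$. Define
\[
 L=\ell\,\cE(G_u)\prod_k(1+B_k\delta_k),\qquad H(u)=\EX F(L).
\]
The function $H$ is continuous on $[0,1]$. Let $L^{(k)}$ be $L$ without
its $k$th factor, and let
$D_{ij}=\sum_kD^k_{ij}=S_{ii}+S_{jj}-2S_{ij}\le4b^2$. Differentiating
the Bernoulli laws, and using Gaussian integration by parts
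with~\eqref{eq:hess}, we get for $0<u<1$
\begin{multline*}
 H'(u)=\sum_k\EX\big[F(L^{(k)}(1+\delta_k))-F(L^{(k)})\big]\\
 +\sum_{i\ne j}\big(h'(u)-\tfrac12D_{ij}\big)\EX w_{ij}(L).
\end{multline*}

Insert~\eqref{eq:onestep}. By~\eqref{eq:w0},
$\EX w_{ij}(L^{(k)})=e^{O(\theta)}\EX w_{ij}(L)$, so the terms
$\frac12D_{ij}$ cancel up to $O(\theta b^2)=O(\kappa b)$. The last
expectation in~\eqref{eq:onestep} becomes
$u^{-1}\EX[w_{ij}(L)B_k(d^k_{ij}-D^k_{ij})]$. With
$N_{ij}=\sum_kB_k(d^k_{ij}-D^k_{ij})$, we obtain
\begin{equation}
 H'(u)=\sum_{i\ne j}\EX\Big[w_{ij}(L)
 \Big(\frac{N_{ij}}{6u}+h'(u)+O(\kappa b)\Big)\Big].
 \label{eq:Hprime}
\end{equation}
The weights are nonnegative, so it remains to show that
$h'=\mp\beta$ outweighs the other two terms. No implied constant in
\eqref{eq:Hprime} or in Step~3 depends on $K_0$.

\textbf{Step~3 (Fluctuations).}
Suppose $u\le\theta^2$. By~\eqref{eq:w1},
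$|\EX[w_{ij}(L)N_{ij}]|/u=O(b^2)\,\EX w_{ij}(L)$, while
$\beta(u)\ge K_0b^2$. For large $K_0$, therefore, $H'\le0$ when
$h'=-\beta$ and $H'\ge0$ when $h'=\beta$.

Suppose $u>\theta^2$, and put
\[
 R_{ij}=\Big(\frac{|N_{ij}|}{6u}-\frac{\beta(u)}2\Big)_+,\quad
 R=\sum_{i\ne j}\EX[w_{ij}(L)R_{ij}].
\]
For large $K_0$, \eqref{eq:Hprime} gives $H'\le R$ in the first case
and $H'\ge-R$ in the second.

The terms of $N_{ij}$ are independent, centred and $O(\eta^2)$, with
total variance $O(u\eta^2b^2)$. Let
$\gamma=\sqrt\lambda/(\eta b\sqrt u)$. Then $\gamma\eta^2\le1$, so
$\EX e^{\gamma|N_{ij}|}\le e^{O(\lambda)}$. Also
$3u\gamma\beta(u)=3K_0\lambda$ and $(u\gamma)^{-1}=O(\eta/\sqrt u)$.
From $y_+^4\le24e^y$ we deduce
\[
 (\EX R_{ij}^4)^{1/4}\le\eta\,u^{-1/2}e^{(O(1)-3K_0/4)\lambda}.
\]

Since $F(z)q_i\le z_i$ and $\sum_{i,j}q_iq_j=1$, Cauchy--Schwarz gives
\[
 R\le p\Big(\sum_{i\ne j}\EX[L_iL_jR_{ij}^2]\Big)^{1/2}.
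\]
The vector $G_u$ is independent of the remaining variables, and
$\EX[\cE(G_u)_i\cE(G_u)_j]\le e^{b^2}$ for $i\ne j$. Moreover
$\EX\prod_k(1+B_k\delta_{ki})^4\le e^{O(b^2)}$. As $b^2=O(\lambda)$,
H\"older's inequality yields
\[
 \EX[L_iL_jR_{ij}^2]\le\ell_i\ell_j\,e^{O(\lambda)}(\EX R_{ij}^4)^{1/2}.
\]
Because $p\eta=O(1)$, a large enough $K_0$ gives
$R\le u^{-1/2}e^{-\lambda}\|\ell\|_1$.

\textbf{Step~4 (Endpoints).}
Integrate over $u$, and put $\sigma_0^2=\int_0^1\beta=2K_0\kappa b$.
The two choices of $h$ give
\begin{align*}
 \EX F(\ell\Lambda)&\le\EX F(\ell\,\cE(G)\bxi_{\sigma_0})
 +2e^{-\lambda}\|\ell\|_1,\\
 \EX F(\ell\,\cE(G))&\le\EX F(\ell\Lambda\bxi_{\sigma_0})
 +2e^{-\lambda}\|\ell\|_1 .
\end{align*}
On the left use $F\ge\|\cdot\|_\infty$. On the right apply
Lemma~\ref{lem:smooth}, which by~\eqref{eq:scales} adds $O(\kappa b)$
to $\sigma_0^2$.
\end{proof}

\subsection{Gaussian Maxima with Unequal Thresholds}

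Theorem~\ref{thm:replace} applies to blocks that carry $O(\lambda)$
nats. For a longer code we replace just one such block. The other
outputs then give the messages unequal weights, so
Proposition~\ref{prop:simplex} no longer applies. The following lemma
takes its place.

\begin{lemma}[Unequal thresholds]
\label{lem:void}
Let $X\in\R^M$ be centred Gaussian with unit variances, and let
$q_i=\PR(X_i>c_i)$ for real $c_i$. Then
\[
 \PR(X_i\le c_i\text{ for all }i)\ge
 e^{-\sum_iq_i}-333\sum_iq_i^{3/2}.
\]
\end{lemma}

\begin{proof}
It suffices to prove the bound for $\EX\prod_if_i(X_i)$, where
$f_i(z)=\Phi((c_i-z)/\alpha)$ and $q_i=1-\EX f_i(Z)$, and then let
$\alpha\downarrow0$. We may assume that all $q_i\le1/48$, since
otherwise the right side is negative.

\textbf{Step~1 (Tilting, after~\cite{Mulgund}).}
Put
\[
 \psi_i(u)=\min_{r\in\R}\log\EX[e^{rZ}f_i(Z-u)]\le0 .
\]
With $\Gamma_i(y)=\log\EX[e^{yZ}f_i(Z)]$, the expression minimised is
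$ru-u^2/2+\Gamma_i(r-u)$. Since $f_i>0$ on $\R$, we have $\Gamma_i''>0$
and $\Gamma_i'(\R)=\R$. So the minimiser $r_i(u)$ is unique and smooth,
and $\psi_i'(u)=r_i(u)$. It is positive because $f_i$ is decreasing.

Write $X_i=\langle e_i,W\rangle$, with unit vectors $e_i$ and a standard
Gaussian vector $W$. The function
\[
 J(v)=\sum_i\psi_i(\langle e_i,v\rangle)-|v|^2/2
\]
attains its maximum at some $v$. With $u_i=\langle e_i,v\rangle$ and
$r_i=r_i(u_i)$, stationarity gives $v=\sum_ir_ie_i$.

The functions $g_i(z)=e^{r_iz}f_i(z-u_i)$ are bounded and log-concave,
and $\EX[Zg_i(Z)]=0$ by the choice of $r_i$. Shifting $W$ by $v$ and
applying Proposition~\ref{prop:product},
\[
 \EX\prod_if_i(X_i)=e^{-|v|^2/2}\,\EX\prod_ig_i(X_i)
 \ge e^{J(v)}\ge e^{J(0)}.
\]

\textbf{Step~2 (One factor).}
Drop the index $i$. H\"older's inequality gives
$|\EX[Z(1-f)]|\le3^{1/4}q^{3/4}$ and
$\EX[Z^2(1-f)]\le\sqrt{3q}\le1/4$. From $e^y\ge1+y+y_+^2/2$ we get, for
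every $r$,
\begin{align*}
 \EX[e^{rZ}f]&\ge1-q-3^{1/4}q^{3/4}|r|+r^2/8\\
 &\ge1-q-2\sqrt3\,q^{3/2}\ge e^{-q}-4q^{3/2}.
\end{align*}
Both $e^{\psi_i(0)}$ and $e^{-q_i}$ lie in $[0,1]$, so
$e^{J(0)}\ge e^{-\sum_iq_i}-4\sum_iq_i^{3/2}$.
\end{proof}

\section{Main Results: The Universal Law and Its Two Ends}
\label{sec:main}

In this section it is enough to obtain additive errors
$O(e^{-\lambda})$. Increasing $\lambda$ by an absolute constant then
gives $e^{-\lambda}$ and changes only $K$.

\subsection{Universal Two-Sided Bound}

\begin{theorem}[Universal law]
\label{thm:main}
There is an absolute constant $K$ such that, for all $0<\eta\le1/2$,
$T\in\cT(\eta)$, $n\ge1$, $M\ge2$ and $\lambda\ge1$,
\begin{align}
 P^*(n,M)&\ge p_M\big(a-K\eta\sqrt\lambda\big)-e^{-\lambda},
 \label{eq:ach}\\
 P^*(n,M)&\le p_M\big(\rho_M(a+K\eta\sqrt\lambda)\big)+e^{-\lambda},
 \label{eq:conv}
\end{align}
where $a=\sqrt{2nC}$.
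\end{theorem}

\begin{proof}
Corollary~\ref{cor:random} with $\ell_i=1/M$ gives~\eqref{eq:ach}.

For the converse, fix a code with success probability $P$. Let $s$ be
the capacity-achieving output law. Then $D(t_{x\cdot}\|s)\le C$ for
every input $x$, and~\eqref{eq:curv} gives
$\sum_ys_y\delta_{xy}^2\le2Ce^{3\eta}$.

\textbf{Step~1 (Replacing one block).}
If $a^2\le8\lambda$, let $n_0=n$. Otherwise let $n_0\le n$ be the least
integer with $2n_0C\ge8\lambda$. In both cases $a_0^2\triangleq2n_0C$
is at most $11\lambda$.

Put $\ell_i=\prod_{k>n_0}(1+\delta_{x_{ik}Y_k})$. Conditionally on
$\ell$, apply~\eqref{eq:up} to the first $n_0$ channel uses, with
\[
 b=a_0e^{3\eta/2}+\kappa=a_0+O(\kappa),\qquad c=8 .
\]
This gives
\begin{equation}
 P\le\frac1M\EX\|\ell\,\cE(G')\|_\infty+O(e^{-\lambda}),
 \label{eq:block}
\end{equation}
where $G'$ is centred Gaussian and independent of $\ell$, with
variances at most $b^2+O(\kappa b)$. Adding independent Gaussians to
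the entries of $G'$ can only increase the right side, by Jensen's
inequality. So we may assume that every variance equals $b_1^2$, where
$b_1=a_0+K_1\kappa$ and $K_1$ is absolute.

\textbf{Step~2 (Short codes).}
If $a^2\le8\lambda$, then every $\ell_i=1$, and
Proposition~\ref{prop:simplex} gives~\eqref{eq:conv}.

\textbf{Step~3 (Long codes: removing the dependence).}
Suppose $a^2>8\lambda$, so that $b_1^2\ge8\lambda$. Let
$q(t)=\PR(\xi_{b_1}>t)$. By Lemma~\ref{lem:void}, the conditional
probability given $\ell$ that $\|\ell\,\cE(G')\|_\infty>t$ is at most
\begin{equation}
 1-e^{-\sum_iq(t/\ell_i)}+333\sum_iq(t/\ell_i)^{3/2}.
 \label{eq:tail}
\end{equation}
We integrate over $t>0$, average over $\ell$, and divide by $M$.

Since $\EX\ell_i=1$, the last term contributes
$333\int_0^\infty q^{3/2}$. Markov's inequality gives
$q(t)\le t^{-r}e^{-r(1-r)b_1^2/2}$. Taking $r=1/2$ for $t\le1$ and
$r=3/4$ for $t>1$,
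\[
 \int_0^\infty q(t)^{3/2}dt\le12e^{-b_1^2/8}\le12e^{-\lambda}.
\]

For the other terms, let $\zeta=\ell_U\xi_{b_1}$ with $U$ an independent
uniform index, and let $\bar q(t)=\PR(\zeta>t)$. By Jensen's inequality,
\[
 \EX\,e^{-\sum_iq(t/\ell_i)}\ge e^{-M\bar q(t)}\ge(1-\bar q(t))^M .
\]
Hence, for a vector $\bm\zeta$ of $M$ \emph{independent} copies of
$\zeta$,
\[
 P\le\frac1M\EX\|\bm\zeta\|_\infty+O(e^{-\lambda}).
\]

\textbf{Step~4 (Long codes: the marginal law).}
Let $a_1^2=a^2-a_0^2$. Each $\ell_i$ is a product as in
Lemma~\ref{lem:embed}, with parameter at most $a_1$. Thus
$\ell_i\preceq_{e^{-\lambda}}\xi_{a_1+K_2\kappa}$, and the same holds
for the mixture $\ell_U$. By the triangle inequality,
\[
 \sqrt{b_1^2+(a_1+K_2\kappa)^2}\le a+(K_1+K_2)\kappa .
\]
Both parts of Lemma~\ref{lem:order} now give
\[
 P\le p_M\big(a+(K_1+K_2)\kappa\big)+O(e^{-\lambda}),
\]
which implies~\eqref{eq:conv}.
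\end{proof}

\begin{corollary}[Uniform approximation]
\label{cor:uniform}
For all $T\in\cT(\eta)$, $n\ge1$ and $M\ge2$, with
$\Delta=K\eta\sqrt{\log(1/\eta)}$,
\[
 p_M(a)-\Delta\le P^*(n,M)\le p_M(\rho_Ma)+\Delta .
\]
Moreover $p_M(\rho_Ma)-p_M(a)\le\sqrt{8\log M}/M$.
\end{corollary}

\begin{proof}
Take $\lambda=1+\log(1/\eta)$ and use the Lipschitz bound of
Lemma~\ref{lem:pM}. In~\eqref{eq:gap}, distinguish whether
$a^2\le8\log M$.
\end{proof}

\subsection{Channels That Attain the Simplex End}

\begin{theorem}[Simplex law]
\label{thm:exact}
Let $T\in\cT(\eta)$. Suppose that (i)~the input is binary and $M$ is
even, or (ii)~some capacity-achieving distribution has all its
probabilities in $M^{-1}\mathbb Z$. Then, for all $n\ge1$ and
$\lambda\ge1$,
\[
 P^*(n,M)\ge p_M\big(\rho_M(a-K\eta\sqrt\lambda)\big)-e^{-\lambda}.
\]
\end{theorem}

\begin{proof}
Let $\bpi$ be uniform in case~(i), and the given distribution in
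case~(ii). We have
\begin{equation}
 2Ce^{-3\eta}\le\chi^2(\bpi)\le2Ce^{3\eta}.
 \label{eq:chiC}
\end{equation}
Only the lower bound in case~(i) needs more than~\eqref{eq:curv}. There
$\delta_{0y}=-\delta_{1y}$, so
$C\le\max_xD(t_{x\cdot}\|s)\le e^{3\eta}\chi^2(\bpi)/2$.

\textbf{Step~1 (Reduction).}
Let $x=a-K\kappa$, with $K$ from~\eqref{eq:ach}. If $x\ge4\sqrt\lambda$,
the geometric mean of the two bounds in~\eqref{eq:gap} is
$\sqrt x\,e^{-x^2/8}=O(e^{-\lambda})$, and~\eqref{eq:ach} suffices. So
assume $a=O(\sqrt\lambda)$. We may also assume $a\ge K_3\kappa$ for a
large absolute $K_3$, since otherwise $P^*\ge1/M$ suffices.

\textbf{Step~2 (The code).}
Put $b=ae^{3\eta/2}$, and let $\sigma^2=O(\kappa a)$ be as in
Theorem~\ref{thm:replace}. Let $n'$ be the least integer with
$\sqrt{2n'C}\ge\sigma+K\kappa$, where $K$ is from
Corollary~\ref{cor:random}. Then $2n'C=O(\kappa a)$, so $n'<n$ when
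$K_3$ is large.

In the last $n'$ positions, use the random code of
Corollary~\ref{cor:random}. In each other position, independently
assign the $M$ messages a uniformly random $M$-tuple of inputs of type
$\bpi$. Let $\Lambda'$ and $\Lambda$ be the likelihood vectors of these
two parts, respectively.

\textbf{Step~3 (Comparison).}
In each of the first $n-n'$ positions, the vector $\delta_k$ is
admissible and exchangeable, and its entries sum to zero. So $S$ is the
covariance of a regular simplex, with diagonal entries
\[
 b_2^2=(n-n')\chi^2(\bpi)\ge a^2-O(\kappa a).
\]
In particular $b_2\ge a-O(\kappa)$. Apply Corollary~\ref{cor:random}
conditionally on $\Lambda$, then~\eqref{eq:down}, and then the equality
case of Proposition~\ref{prop:simplex}:
\begin{align*}
 \tfrac1M\EX\|\Lambda\Lambda'\|_\infty
 &\ge\tfrac1M\EX\|\Lambda\bxi_\sigma\|_\infty-O(e^{-\lambda})\\
 &\ge p_M(\rho_Mb_2)-O(e^{-\lambda}).
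\end{align*}
The left side is the mean success probability of the ensemble.
\end{proof}

\subsection{Channels That Attain the Orthogonal End}

\begin{proposition}[Orthogonal law]
\label{prop:orth}
Let $N\ge2/\eta$, and let $t_{xy}=2^{-N}(1+\eta y_x)$ for
$x\in\{1,\dots,N\}$ and $y\in\{-1,1\}^N$. Then $T\in\cT(\eta)$,
and~\eqref{eq:conv} holds with $\rho_M$ replaced by $1$.
\end{proposition}

\begin{proof}
Steps~3 and~4 in the proof of Theorem~\ref{thm:main} do not use
$\rho_M$, so assume $a^2\le8\lambda$. Let $s^\circ$ be uniform, and let
$s$ be the output law of the uniform input. Then
\[
 C\ge D(t_{1\cdot}\|s^\circ)-D(s\|s^\circ)\ge\eta^2/2-\eta^2/N,
\]
so $\eta^2\le2Ce^{3\eta}$. Step~1 can therefore be run with reference
law $s^\circ$. The covariance $S_{ij}$ is then $\eta^2$ times the number
of positions in which codewords $i$ and $j$ agree. Thus $G'$ has equal
variances and nonnegative covariances. By Slepian's
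inequality~\cite{Slepian}, its maximum is stochastically at most that
of independent entries. Hence~\eqref{eq:block} is at most
$p_M(b_1)+O(e^{-\lambda})$.
\end{proof}

\section{Design Blocklength and Sharpness}
\label{sec:design}

\subsection{Minimum Blocklength}

Let $n^*(M,\varepsilon)$ be the least $n$ with
$P^*(n,M)\ge1-\varepsilon$.

\begin{corollary}[Minimum blocklength]
\label{cor:length}
Let $T\in\cT(\eta)$, $M\ge2$, $0<\varepsilon<1/2$ and
$\Delta=K\eta\sqrt{\log(1/(\eta\varepsilon))}$. Then
\begin{equation}
 \frac{a_M(\varepsilon)}{\rho_M}-\Delta\le\sqrt{2Cn^*}
 \le a_M(\varepsilon)+\Delta .
 \label{eq:length}
\end{equation}
For $\varepsilon\le1/4$,
\begin{equation}
 n^*=\frac{a_M(\varepsilon)^2}{\rho_M^2\,\chi_*^2}
 \Big(1+O\big(\eta\sqrt{\log(1/\eta)}+1/M\big)\Big).
 \label{eq:design}
\end{equation}
Under the hypotheses of Theorem~\ref{thm:exact}, the upper bound
in~\eqref{eq:length} improves to $a_M(\varepsilon)/\rho_M+\Delta$, and
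the term $1/M$ in~\eqref{eq:design} can be dropped.
\end{corollary}

\begin{proof}
Take $e^{-\lambda}=\eta\varepsilon$. The normal hazard rate is bounded
below where $Q\le3/4$, so~\eqref{eq:iso} gives
$a_M(\varepsilon(1\pm\eta))=a_M(\varepsilon)+O(\eta)$. Consecutive
values of $\sqrt{2nC}$ differ by at most $\sqrt{2C}=O(\eta)$.
Theorems~\ref{thm:main} and~\ref{thm:exact} now give~\eqref{eq:length}
and its improvement.

For $\varepsilon\le1/4$, we have
$a_M(\varepsilon)\ge a_2(\varepsilon)=\sqrt2\,Q^{-1}(\varepsilon)$,
which is at least an absolute multiple of
$\sqrt{\log(1/\varepsilon)}$. Hence
$\Delta/a_M(\varepsilon)=O(\eta\sqrt{\log(1/\eta)})$. Square the bounds
and use $\chi_*^2=2Ce^{O(\eta)}$.
\end{proof}

The channel enters the main term of~\eqref{eq:design} only through
$\chi_*^2$, which involves no logarithm of a transition probability.
For binary inputs, \eqref{eq:chiC} allows $\chi_*^2$ to be replaced by
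$\frac12\sum_y(t_{0y}-t_{1y})^2/(t_{0y}+t_{1y})$.

\subsection{Optimality of the Amplitude Shift}

\begin{proposition}[Sharpness]
\label{prop:sharp}
For all sufficiently small $\eta$ there is a ternary channel in
$\cT(\eta)$ with the following property. For every
$\lambda\ge3\log(1/\eta)$, each of~\eqref{eq:ach} and~\eqref{eq:conv}
fails for some $(n,M)$ if $K=1/26$.
\end{proposition}

\begin{proof}
Let $t_{xy}=(1-\eta)/3$ for $y=x$, and $t_{xy}=(1+\eta/2)/3$ otherwise.
The uniform input is optimal, and Taylor expansion gives
\[
 2C=\tfrac12\eta^2+\tfrac1{12}\eta^3+O(\eta^4),\qquad
 V=\tfrac12\eta^2+O(\eta^4).
\]
So $\sqrt{2C/V}\ge1+\eta/13$ for small $\eta$.

Fix $z$, put $M=\lfloor e^{nC-az}\rfloor$, and let $n\to\infty$.
By~\eqref{eq:normal}, $P^*\to\Phi(z\sqrt{2C/V})$. The maximum of $M-1$
independent standard normals is $a-z+o(1)$ in probability. Hence both
$p_M(a+h)$ and $p_M(\rho_M(a+h))$ tend to $\Phi(z+h)$ for fixed $h$.

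Take $z=\sqrt\lambda$ in~\eqref{eq:conv}, or $z=-\sqrt\lambda$
in~\eqref{eq:ach}. With $K=1/26$, either bound would imply
\[
 \Phi\big(\sqrt\lambda(1+\tfrac\eta{13})\big)
 -\Phi\big(\sqrt\lambda(1+\tfrac\eta{26})\big)\le e^{-\lambda}.
\]
The left side is at least $\eta e^{-0.6\lambda}/66$. This exceeds
$e^{-\lambda}$ when $\lambda\ge3\log(1/\eta)$ and $\eta$ is small.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

On $\cT(\eta)$, the number $nC$ places the optimal error probability
between those of simplex and orthogonal signals, at every blocklength
and code size, up to an amplitude shift $O(\eta\sqrt\lambda)$ and an
additive error $e^{-\lambda}$. Both ends occur, and for binary inputs
with a whole number of message bits the simplex value is the answer.

Three matters are left open. The constant $K$ is absolute but has not
been evaluated, so the bounds are not yet numerical certificates. For
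small $M$ and a general channel, including binary inputs with odd $M$,
we have not located the optimum between the two ends. Finally, we do
not know whether the factor $\sqrt{\log(1/\eta)}$ in
Corollary~\ref{cor:uniform} is needed.

\end{document}
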